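# A short proof for quantum market equilibrium computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Rebentrost gave a quantum algorithm that approximates the equilibrium of a linear Fisher market in time sublinear in the size of the value matrix. It runs proportional response dynamics with estimated prices and utilities, and the main difficulty is to show that convergence survives the estimation errors. In this work, we prove their theorem, with the same error tolerances and resource bounds, by a shorter argument. We observe that the final bids cannot much exceed the budgets, and then apply the inequality of arithmetic and geometric means twice. The proof needs no potential function, no optimality conditions and no second convex program.

## 1 Introduction

In a linear Fisher market, $n$ buyers spend fixed budgets on $m$ divisible goods. The equilibrium allocations maximize the budget-weighted geometric mean of the utilities, which is the Eisenberg-Gale (EG) program [2]. The *proportional response* (PR) dynamics [3, 4] approaches this optimum at a rate of $(\log m)/T$ in $T$ rounds [5], with each round costing $\mathcal O(mn)$.

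Huang and Rebentrost [1] lowered the cost of a round by estimating its sums on a quantum computer. The resulting *faulty proportional response* (FPR) dynamics reaches an objective gap of $2(\log m)/T$ in time $\tilde{\mathcal O}(T^2\sqrt{mn\max(m,n)})$.

Analyses of the PR dynamics usually track the Kullback-Leibler (KL) divergence from equilibrium bids to the current bids [4, 5, 7, 8]. The proof in [1], the only one we know for the FPR guarantee, is of this kind. It uses the Karush-Kuhn-Tucker (KKT) conditions to match the optimal values of the EG and Shmyrev [6] programs, and then bounds the change in divergence in each round. Since faulty bids and prices are not probability vectors, both must be renormalized along the way.

In this work, we avoid these steps. The bid of buyer $i$ for good $j$ after $T$ rounds is exactly

$$\frac{B_i}{m}\left(\frac{B_iv_{ij}}{P_jN_i}\right)^{T},$$

where $B_i$ is the budget, $v_{ij}$ is the value, and $P_j$ and $N_i$ are the geometric means of the estimated prices and utilities. This bid is at most about $B_i$, so the ratio in parentheses is at most about $m^{1/T}$. The inequality of arithmetic and geometric means (AM-GM) turns this into a bound on the objective of every allocation. Table 1 compares the two proofs.

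| Proof | Facts used about the optimum | Main tools | Sufficient relative errors (price, utility) |
|---|---|---|---|
| Huang and Rebentrost [1] | KKT conditions, equality of EG and Shmyrev values | KL potential, renormalization | $\frac{\log m}{6T},\ \frac{\log m}{8T}$ |
| This work | It is an allocation | AM-GM | $\frac{\log m}{6T},\ \frac{\log m}{6T}$ |

*Table 1: Two proofs that the FPR dynamics attains a gap of $2(\log m)/T$.*

The idea that a bounded multiplicative iterate bounds the geometric mean of its multipliers is not ours. The closest earlier argument is that of Cohen, Cousins, Lee and Yang for John ellipsoids [9, Lemma 3.5]. Lin, Cheng and Li [10] and Zhao [11] extended it to other multiplicative gradient methods; see Chu and Li [12] for its history. Those arguments pass to an averaged iterate through convexity of the log-gradient. Here each multiplier splits into a buyer factor and a good factor, which we average separately. This needs no such convexity lemma, and it applies to the estimates as they are. The algorithm and the product formula for the bids come from [1], and the quantum subroutines are standard.

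## 2 Preliminaries

**Notations.** We write $[n]=\{0,\dots,n-1\}$. Logarithms are natural, and $\tilde{\mathcal O}$ hides polylogarithmic factors. An *$\varepsilon$-estimate* of $z>0$ is a number in $[(1-\varepsilon)z,(1+\varepsilon)z]$. AM-GM states that $\prod_k z_k^{\lambda_k}\le\sum_k\lambda_kz_k$ for $z_k\ge0$ and positive weights $\lambda_k$ summing to one.

**Quantum computation.** We work in the model of [1]. *Query access* to a vector $w$ is the reversible map $|j\rangle|y\rangle\mapsto|j\rangle|y\oplus w_j\rangle$. *Sample access* to $w\ge0$ is the preparation of $\sum_j\sqrt{w_j/\|w\|_1}\,|j\rangle$. A quantum random access memory (QRAM) [14] stores a classical vector of length $N$ in time $\tilde{\mathcal O}(N)$ and then answers queries at cost $\operatorname{polylog}N$. Arithmetic, including logarithms and rotations by computed angles, is treated as exact and of unit cost. We use three published results.

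**Theorem 1** (Quantum search and estimation).

1. *(Maximum finding [15].) Given query access to $w\in\mathbb R^N$, one can find an index of a largest entry with probability at least $1/2$, using $\mathcal O(\sqrt N)$ queries.*

*Further, let $A$ be a circuit with $A|\bar0\rangle=\sqrt a\,|\phi_0\rangle|0\rangle+\sqrt{1-a}\,|\phi_1\rangle|1\rangle$, where $a>0$ is unknown.*

2. *(Amplitude estimation [16, Theorem 12].) With $\mathcal O(M)$ uses of $A$ and $A^{-1}$, one can output $\tilde a$ such that $|\tilde a-a|\le 2\pi\sqrt a/M+\pi^2/M^2$ with probability at least $8/\pi^2$.*
3. *(Amplitude amplification [16, Theorem 3], measuring only the last qubit.) One can prepare $|\phi_0\rangle$ with an expected $\mathcal O(1/\sqrt a)$ uses of $A$ and $A^{-1}$.*

*In each case, the other gates add a polylogarithmic factor.*

Parts 1 and 2 give an $\varepsilon$-estimate of a sum of $N$ positive numbers from about $\sqrt N/\varepsilon$ queries. This is Lemma A.1, proved in Appendix A.

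**Fisher market equilibrium.** Buyer $i\in[n]$ has a budget $B_i>0$, with $\sum_iB_i=1$, and a value $v_{ij}>0$ for good $j\in[m]$. An *allocation* is a matrix $x\ge0$ with $\sum_ix_{ij}\le1$ for every $j$. It gives buyer $i$ the utility $u_i(x)=\sum_jv_{ij}x_{ij}$. A bid matrix $b\ge0$ induces the prices $p_j=\sum_ib_{ij}$ and the allocation $x(b)_{ij}=b_{ij}/p_j$, where goods without bids stay unallocated. The EG objective is

$$\Phi(b)=-\sum_iB_i\log u_i(x(b)),$$

and $b^*$ minimizes it subject to $\sum_jb_{ij}=B_i$ for all $i$. If $m=1$, these constraints determine $b^*$, so we assume $m\ge2$.

**Proportional response dynamics.** Each buyer starts with equal bids on all goods. In every round, the buyer splits the budget among the goods in proportion to the utility that each has just delivered. This multiplies $b_{ij}$ by $B_iv_{ij}/(p_ju_i)$.

## 3 Faulty proportional response dynamics

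The faulty dynamics replaces both factors of the denominator by estimates.

**Definition 1** (FPR dynamics [1]). Let $\varepsilon_p,\varepsilon_\nu\in[0,1/2]$ and $\hat b^{(0)}_{ij}=B_i/m$. In round $t\ge0$, let

- $\tilde p^{(t)}_j$ be any $\varepsilon_p$-estimate of $\hat p^{(t)}_j=\sum_i\hat b^{(t)}_{ij}$, and
- $\tilde\nu^{(t)}_i$ be any $\varepsilon_\nu$-estimate of $\hat\nu^{(t)}_i=\sum_jv_{ij}\hat b^{(t)}_{ij}/\tilde p^{(t)}_j$.

The next bids are

$$\hat b^{(t+1)}_{ij}=\hat b^{(t)}_{ij}\,\frac{B_iv_{ij}}{\tilde p^{(t)}_j\tilde\nu^{(t)}_i},$$

and the *score* of the round is $S^{(t)}=\sum_iB_i\log\tilde\nu^{(t)}_i$.

Write $\varepsilon=\max(\varepsilon_p,\varepsilon_\nu)$. We record two immediate consequences of the definition. First, multiplying the updates gives

$$\hat b^{(t)}_{ij}=\frac{B_i}{m}\cdot\frac{(B_iv_{ij})^t}{\Pi^{(t-1)}_{p,j}\,\Pi^{(t-1)}_{\nu,i}},\qquad\text{where}\quad\Pi^{(t)}_{p,j}=\prod_{k=0}^{t}\tilde p^{(k)}_j,\quad\Pi^{(t)}_{\nu,i}=\prod_{k=0}^{t}\tilde\nu^{(k)}_i,\tag{1}$$

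and empty products equal one. Second, the bids of buyer $i$ sum to $B_i$ at $t=0$, and to $B_i\hat\nu^{(t-1)}_i/\tilde\nu^{(t-1)}_i$ at $t\ge1$. Hence, for all $t$,

$$\frac{B_i}{1+\varepsilon}\le\sum_j\hat b^{(t)}_{ij}\le\frac{B_i}{1-\varepsilon}.\tag{2}$$

**Theorem 2** (Convergence of the FPR dynamics). *Let $T\ge1$, and let $t^*$ maximize $S^{(t)}$ over $t\in[T]$. Then*

$$\Phi(\hat b^{(t^*)})-\Phi(b^*)\le\frac{\log m}{T}+6\varepsilon.$$

*In particular, the gap is at most $\frac{2\log m}{T}$ when $\varepsilon_p,\varepsilon_\nu\le\frac{\log m}{6T}$.*

This contains Theorems 3 and 4 of [1]. The idea is that (1) and (2) at time $T$ force the *average* score to be nearly as large as the log-welfare $\sum_i B_i\log u_i(x)$ of any allocation $x$. The best score is at least the average, and a score can only slightly overstate the log-welfare of its own round. Appendix B gives the complete proof.

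## 4 Quantum algorithm

By (1), the bids never have to be written out, since the vectors $\Pi_p$ and $\Pi_\nu$ determine them. With these vectors in QRAM, repeated squaring gives query access to $\hat b^{(t)}$ at cost $\operatorname{polylog}(Tmn)$ for $t\le T$. Once $\Pi_p^{(t)}$ is stored, the same holds for the summands of $\hat\nu_i^{(t)}$, because $\tilde p^{(t)}_j=\Pi^{(t)}_{p,j}/\Pi^{(t-1)}_{p,j}$.

> **Algorithm 1** (Quantum FPR dynamics [1]).
>
> **Input:** query access to $B$ and $v$, and parameters $T,\varepsilon_p,\varepsilon_\nu,\delta$.
>
> 1. Store the all-ones vectors $\Pi_p^{(-1)}$ and $\Pi_\nu^{(-1)}$ in QRAM.
> 2. For $t\in[T]$:
>    - For each $j$, obtain $\tilde p^{(t)}_j$ from Lemma A.1 with error $\varepsilon_p$ and failure probability $\frac{\delta}{2mT}$. Store $\Pi_p^{(t)}$.
>    - For each $i$, obtain $\tilde\nu^{(t)}_i$ from Lemma A.1 with error $\varepsilon_\nu$ and failure probability $\frac{\delta}{2nT}$. Store $\Pi_\nu^{(t)}$.
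>    - Compute $S^{(t)}$. If it exceeds all earlier scores, save $\big(t,\Pi_p^{(t-1)},\Pi_\nu^{(t-1)}\big)$ in place of the previously saved triple.
> 3. Return the saved triple $\big(t^*,\Pi_p^{(t^*-1)},\Pi_\nu^{(t^*-1)}\big)$.

We can now prove the main theorem of [1]. The FPR dynamics is defined there only for errors below $1/2$, so we cap the errors at $1/2$ in order to cover every $T$.

**Theorem 3** (Quantum algorithm for the FPR dynamics; Theorem 5 of [1]). *Let $\delta\in(0,1/2)$, $T\ge1$, $\varepsilon_p=\min\{\frac{\log m}{8T},\frac12\}$ and $\varepsilon_\nu=\min\{\frac{\log m}{6T},\frac12\}$. Given query access to $B$ and $v$, Algorithm 1 runs in time*

$$\tilde{\mathcal O}\Big(T^2\sqrt{mn\max(m,n)}\,\log\tfrac1\delta\Big)$$

*and uses $\tilde{\mathcal O}(m+n)$ QRAM space. With probability at least $1-\delta$, its output specifies bids $\hat b^{(t^*)}$ with*

$$\Phi(\hat b^{(t^*)})-\Phi(b^*)\le\frac{2\log m}{T}.$$

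*These bids admit query access at cost $\mathcal O(\operatorname{polylog}Tmn)$ and sample access at expected cost $\tilde{\mathcal O}(\sqrt{mn}\operatorname{polylog}T)$.*

*Proof.* Each estimate meets its failure bound conditional on all earlier estimates being correct. The probability of any failure is therefore at most $mT\frac{\delta}{2mT}+nT\frac{\delta}{2nT}=\delta$. If none fails, the run satisfies Definition 1, and Theorem 2 gives the bound on the gap.

A round estimates $m$ sums of length $n$ and $n$ sums of length $m$, and spends $\tilde{\mathcal O}(m+n)$ on storage and the score. Since $1/\varepsilon_p$ and $1/\varepsilon_\nu$ are $\mathcal O(T)$, Lemma A.1 bounds the total time by $\tilde{\mathcal O}(T^2(m\sqrt n+n\sqrt m)\log\frac1\delta)$, and $m\sqrt n+n\sqrt m\le2\sqrt{mn\max(m,n)}$. Only the previous, current and saved product vectors are kept, which gives the space bound. Query access follows from (1).

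For sample access, write $b=\hat b^{(t^*)}$. By (2), $b_{ij}\le2$ and $\|b\|_1\ge2/3$. Prepare the uniform superposition over $(i,j)$, compute $b_{ij}$, rotate a flag qubit to have amplitude $\sqrt{b_{ij}/2}$ on $|0\rangle$, and uncompute $b_{ij}$. The component with flag $0$ is

$$\frac1{\sqrt{2mn}}\sum_{i,j}\sqrt{b_{ij}}\,|i,j\rangle .$$

It is proportional to the desired state and has squared norm at least $1/(3mn)$. Amplitude amplification prepares that state with an expected $\mathcal O(\sqrt{mn})$ queries to $b$. ∎

**Remark 3.1.** The sampling cost above is the one derived in the proof in [1]. The theorem statement there prints it as $\mathcal O(\sqrt{mn}\operatorname{polylog}T)$, without logarithms of $mn$. This stricter bound also holds, by quantum rejection sampling [20].

Suppose that $q$ is a positive probability distribution with $b_{ij}\le Kq_{ij}$. Start from $\sum_{i,j}\sqrt{q_{ij}}\,|i,j\rangle$ and give the flag the amplitude $\sqrt{b_{ij}/(Kq_{ij})}$. The flag is $0$ with probability at least $2/(3K)$, so an expected $\mathcal O(\sqrt K)$ repetitions suffice. There are two choices of $q$:

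- By (2), we may take $q_{ij}=B_i/m$ and $K=2m$.
- If we also save $\tilde p=\tilde p^{(t^*)}$, we may take $q_{ij}=\tilde p_j/(n\|\tilde p\|_1)$ and $K=6n$, since $b_{ij}\le2\tilde p_j$ and $\|\tilde p\|_1\le3$.

Either starting state can be prepared at polylogarithmic cost from a tree of partial sums [17], built once in $\tilde{\mathcal O}(m+n)$ time and space. The better choice costs $\sqrt{\min(m,n)}\operatorname{polylog}(Tmn)$, which is $\mathcal O(\sqrt{mn}\operatorname{polylog}T)$.

## 5 Discussion

**Duality.** The dual of the EG program has the constraints $\beta_iv_{ij}\le p_j$ [13]. Inequality (B.2) below says that $\beta_i=B_i/N_i$ and $p_j=\kappa P_j$ satisfy them, and (B.3) is a direct proof of the required instance of weak duality. The products that Algorithm 1 stores to save memory thus also encode a nearly optimal dual solution.

**Error tolerances.** Theorems 4 and 5 of [1] assign the constants $6$ and $8$ to $\varepsilon_p$ and $\varepsilon_\nu$ in opposite orders. Theorem 2 covers both assignments.

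**Exact dynamics.** At $\varepsilon=0$, Theorem 2 gives the classical rate $(\log m)/T$ for the best round. The same rate for the last round [5] also uses the monotonicity of $\Phi$ along the exact dynamics. We do not reprove this, as the quantum algorithm does not rely on it.

## References

1. P.-W. Huang and P. Rebentrost. Quantum algorithm for large-scale market equilibrium computation. *NeurIPS*, 2024. arXiv:2405.13788.
2. E. Eisenberg and D. Gale. Consensus of subjective probabilities: the pari-mutuel method. *Ann. Math. Statist.* 30, 1959.
3. F. Wu and L. Zhang. Proportional response dynamics leads to market equilibrium. *STOC*, 2007.
4. L. Zhang. Proportional response dynamics in the Fisher market. *Theoret. Comput. Sci.* 412, 2011.
5. B. Birnbaum, N. R. Devanur and L. Xiao. Distributed algorithms via gradient descent for Fisher markets. *EC*, 2011.
6. V. I. Shmyrev. An algorithm for finding equilibrium in the linear exchange model with fixed budgets. *J. Appl. Ind. Math.* 3, 2009.
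7. Y. K. Cheung, R. Cole and Y. Tao. Dynamics of distributed updating in Fisher markets. *EC*, 2018. arXiv:1806.04746.
8. S. Brânzei, N. R. Devanur and Y. Rabani. Proportional dynamics in exchange economies. *EC*, 2021. arXiv:1907.05037.
9. M. B. Cohen, B. Cousins, Y. T. Lee and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. *COLT*, 2019. arXiv:1905.11580.
10. C.-M. Lin, H.-C. Cheng and Y.-H. Li. Maximum-likelihood quantum state tomography by Cover's method with non-asymptotic analysis. Preprint, 2021.
11. R. Zhao. The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones. arXiv:2207.13198.
12. C.-N. Chu and Y.-H. Li. Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework. arXiv:2610.16335.
13. R. Cole, N. R. Devanur, V. Gkatzelis, K. Jain, T. Mai, V. V. Vazirani and S. Yazdanbod. Convex program duality, Fisher markets, and Nash social welfare. *EC*, 2017.
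14. V. Giovannetti, S. Lloyd and L. Maccone. Quantum random access memory. *Phys. Rev. Lett.* 100, 2008.
15. C. Dürr and P. Høyer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014.
16. G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.
17. L. Grover and T. Rudolph. Creating superpositions that correspond to efficiently integrable probability distributions. arXiv:quant-ph/0208112.
18. P. Rebentrost, Y. Hamoudi, M. Ray, X. Wang, S. Yang and M. Santha. Quantum algorithms for hedging and the learning of Ising models. *Phys. Rev. A* 103, 2021.
19. J. van Apeldoorn, S. Gribling, Y. Li, H. Nieuwboer, M. Walter and R. de Wolf. Quantum algorithms for matrix scaling and matrix balancing. *ICALP*, 2021. arXiv:2011.12823.
20. M. Ozols, M. Roetteler and J. Roland. Quantum rejection sampling. *ITCS*, 2012.

## Appendix A: Quantum subroutines

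The following known subroutine [18, 19] serves for both prices and utilities. We include its proof for completeness.

**Lemma A.1** (Sum estimation). *Let $\varepsilon,\eta\in(0,1/2]$. Given query access to a positive vector $w\in\mathbb R^N$, one can compute an $\varepsilon$-estimate of $\|w\|_1$ with probability at least $1-\eta$, using $\mathcal O(\frac{\sqrt N}{\varepsilon}\log\frac1\eta)$ queries and a polylogarithmic factor more gates.*

*Proof.* Repeat maximum finding $\mathcal O(\log\frac1\eta)$ times and keep the largest value $W$ found. Then $W=\max_jw_j$ except with probability $\eta/2$. In that case, two queries prepare

$$\frac1{\sqrt N}\sum_j|j\rangle\Big(\sqrt{w_j/W}\,|0\rangle+\sqrt{1-w_j/W}\,|1\rangle\Big),$$

whose last qubit is $0$ with probability $a=\|w\|_1/(NW)\ge1/N$. With probability at least $8/\pi^2>1/2$, amplitude estimation with $M=\lceil8\sqrt N/\varepsilon\rceil$ has relative error at most

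$$\frac{2\pi}{M\sqrt a}+\frac{\pi^2}{M^2a}\le\frac{\pi\varepsilon}{4}+\frac{\pi^2\varepsilon^2}{64}\le\varepsilon.$$

The median of $\mathcal O(\log\frac1\eta)$ runs has this accuracy except with probability $\eta/2$. Return $NW$ times the median. ∎

## Appendix B: Convergence guarantee for the FPR dynamics

*Proof of Theorem 2.* Let $\rho=\frac{1+\varepsilon}{1-\varepsilon}$. In every round, (2) and $\tilde p_j^{(t)}\ge(1-\varepsilon)\hat p_j^{(t)}$ give, respectively,

$$\sum_j\tilde p^{(t)}_j\le(1+\varepsilon)\sum_{i,j}\hat b^{(t)}_{ij}\le\rho,\qquad\tilde\nu^{(t)}_i\le(1+\varepsilon)\hat\nu^{(t)}_i\le\rho\,u_i\big(x(\hat b^{(t)})\big).\tag{B.1}$$

Let $P_j$ and $N_i$ be the geometric means of $\tilde p^{(t)}_j$ and $\tilde\nu^{(t)}_i$ over $t\in[T]$. By AM-GM and (B.1), $\sum_jP_j\le\frac1T\sum_{t,j}\tilde p_j^{(t)}\le\rho$. By (1) and (2) at time $T$,

$$\frac{B_i}{m}\left(\frac{B_iv_{ij}}{P_jN_i}\right)^{T}=\hat b^{(T)}_{ij}\le\frac{B_i}{1-\varepsilon},\qquad\text{so}\qquad\frac{B_iv_{ij}}{N_i}\le\kappa P_j\quad\text{with}\quad\kappa=\frac{m^{1/T}}{1-\varepsilon}.\tag{B.2}$$

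For any allocation $x$, AM-GM with weights $B_i$ now gives

$$\prod_i\left(\frac{u_i(x)}{N_i}\right)^{B_i}\le\sum_{i,j}\frac{B_iv_{ij}}{N_i}\,x_{ij}\le\kappa\sum_jP_j\sum_ix_{ij}\le\kappa\rho.\tag{B.3}$$

Take $x=x(b^*)$ and apply the logarithm. Since $\sum_iB_i\log N_i$ is the average score, the choice of $t^*$ and (B.1) yield

$$-\Phi(b^*)-\log(\kappa\rho)\le\sum_iB_i\log N_i\le S^{(t^*)}\le\log\rho-\Phi(\hat b^{(t^*)}).$$

Therefore

$$\Phi(\hat b^{(t^*)})-\Phi(b^*)\le\log(\kappa\rho^2)=\frac{\log m}{T}+\log\frac{(1+\varepsilon)^2}{(1-\varepsilon)^3}.$$

The last term is convex in $\varepsilon\in[0,1/2]$, vanishes at $0$, and equals $\log18<3$ at $1/2$. It is therefore at most $6\varepsilon$. ∎
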